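# Self-Stabilization Persists Without Normality in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Edge of Stability (EoS) was recently identified in minimax optimization, together with a theorem stating that the iterates follow a projected trajectory for $O(\epsilon^{-1})$ steps, where $\epsilon^2$ is the rate of progressive sharpening. That theorem needs a normal Jacobian. We first show that its hypotheses exclude Optimistic Gradient Descent Ascent (OGDA) and, near stationary points, the complex regime of Extragradient (EG). We then prove a tracking theorem for non-normal Jacobians, with possibly several eigenvalues on the stability boundary, under a dissipativity condition. It gives error $O(\epsilon)$ for $\Theta(\epsilon^{-2})$ steps, and predicts the oscillations with error $O(\epsilon^2)$ on every window of $O(\epsilon^{-1})$ steps. Both time scales are optimal. Finally, near a manifold of equilibria, we prove that a single sign decides whether EG and OGDA self-stabilize. When they do, they follow an explicit obliquely projected flow.

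## 1 Introduction

In neural network training, gradient descent (GD) often keeps making progress while the largest Hessian eigenvalue hovers at the stability threshold (Cohen et al., 2021). Damian et al. (2023) explain this by self-stabilization and couple GD to a projected trajectory for $O(\epsilon^{-1})$ steps. The central flow of Cohen et al. (2025) models much longer times. Berthier (2026) derives it formally near a valley of minimizers, and Triggiano (2026) proves convergence to it for structured losses with a fixed unstable direction. In these analyses of GD, the Jacobian is symmetric and the critical eigenvalue is real.

In minimax optimization, neither property need hold. Anonymous (2026) formulates EoS in this setting, observes it for EG and OGDA, and extends the coupling theorem to complex eigenvalues. This result, Theorem 6.5 of that paper, is the closest predecessor of ours, and we call it the *normal theorem*. It assumes that the Jacobian is normal and that the restoring force is aligned with the normal to the stability boundary. Moreover, during its $O(\epsilon^{-1})$ steps, the projected trajectory moves only as far as the amplitude of the oscillations. We therefore ask:

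*Which trajectory do minimax methods follow at EoS when the Jacobian is not normal, and for how long?*

In this paper, we show that they follow an oblique projection for order $\epsilon^{-2}$ steps, which is long enough to travel a distance of order one. We make three contributions:

- **Obstruction to Normality.** In Section 3, we show that the hypotheses of the normal theorem cannot hold for OGDA, or for EG at a non-real eigenvalue near a stationary point.
- **Long-Time Self-Stabilization.** In Section 4, we replace normality and alignment by dissipativity in an adapted inner product, and extend the horizon from $O(\epsilon^{-1})$ to the optimal $\Theta(\epsilon^{-2})$. The constants are dimension-free, and no spectral gap between slow and contracting directions is needed.
- **Limiting Flow of EG and OGDA.** In Section 5, we verify our hypotheses for both methods near a manifold of equilibria, identify the limiting flow, and prove a converse.

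The logarithmic energy in our proofs comes from the planar model of Damian et al. (2023), and Triggiano (2026) also controls an energy over long times. Its quadratic part, and the correction of one oscillatory term, appear in Anonymous (2026, Lemma D.12). Our dissipativity condition is modeled on the positive-real lemma (Kalman, 1963). Related feedback arguments are classical in reactor kinetics (Welton's criterion) and are used for self-tuned oscillators by Moreau et al. (2002).

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. Real multilinear maps are extended to complex vectors by linearity. We write $u^H=\bar u^\top$ and $\mathrm i=\sqrt{-1}$. A superscript $+$ denotes the value after one step, and we omit time indices when all of them agree.

## 2 Preliminaries

**Minimax Methods** For $\min_x\max_y f(x,y)$, let $z=(x,y)$, $J=\operatorname{diag}(I,-I)$ and $F=J\nabla f$. We study iterations $z_{t+1}=\Phi(z_t)$ with $\Phi=I-\eta T$, in particular:

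- EG (Korpelevich, 1977): $\Phi(z)=z-\eta F(z-\eta F(z))$.
- OGDA (Popov, 1980), acting on pairs of consecutive iterates: $\Phi(z,z')=(z-2\eta F(z)+\eta F(z'),\,z)$.

We call the eigenvalues $\mu$ of $D\Phi$ *multipliers*. The stability boundary is $\phi:=(|\mu|^2-1)/2=0$. At a zero of $F$, an eigenvalue $S$ of $DF$ generates the multipliers

$$
\mu=1-\eta S+\eta^2S^2\quad\text{(EG)},\qquad \mu^2-(1-2\eta S)\mu-\eta S=0\quad\text{(OGDA)}.\tag{1}
$$

**Self-Stabilization Under Normality** To state the normal theorem, we rescale $T$ and $z$ so that $\eta=\sup\|D^2T\|=1$. Its length scales $\delta$ and $\epsilon\delta$ then become $\Theta(\epsilon)$ and $\Theta(\epsilon^2)$.

Let $\Lambda=1-\mu\neq0$ be the dominant eigenvalue of $DT$, with eigenvector $u$. Let $U=\operatorname{span}\{\operatorname{Re}u,\operatorname{Im}u\}$, and let $\perp$ denote the component orthogonal to $U$. Starting on the boundary, $z^\dagger_{t+1}$ is the Euclidean projection of $\Phi(z_t^\dagger)$ onto $\{\phi\le0,\ u^HT=0\}$. At $z_t^\dagger$, put

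$$
\alpha_t=-\nabla\phi\cdot T>0,\qquad b_t=\frac{\nabla\phi^\perp\cdot D^2T[u,\bar u]}{2\|\nabla\phi^\perp\|^2},\qquad \epsilon^2=\sup_t\alpha_t .
$$

The hypotheses include the following at every $z_t^\dagger$.

- **(N1)** $DT$ is normal, and the derivative of $DT\,DT^\top-DT^\top DT$ is $O(\epsilon)$.
- **(N2)** $D^2T[u,\bar u]^\perp=2b_t\nabla\phi^\perp+O(\epsilon)$, where $b_t,\|\nabla\phi^\perp\|=\Theta(1)$. Also, $\|T\|=\Theta(\alpha_t)$.
- **(N3)** $D^2T$ is $O(\epsilon)$ on $U^\perp\times U^\perp$.
- **(N4)** $D^2T$ is $O(1)$-Lipschitz. The eigenvalue $\Lambda$ is simple and at distance $\Omega(1)$ from the rest of the spectrum. All multipliers have modulus at most $1+O(\epsilon)$.

With one further condition on a predicted deviation $v_t^\star$, and for $z_0-z_0^\dagger\in U$ of size $O(\epsilon)$, the normal theorem gives $z_t=z_t^\dagger+v_t^\star+O(\epsilon^2)$ for $t=O(\epsilon^{-1})$. It also gives a matching expansion of $\Lambda(z_t)$.

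For comparisons with that theorem only, we use Lemmas D.10 and D.11 of Anonymous (2026). These are one-step estimates whose proofs do not use the horizon. Under (N1)–(N4), they show that $\phi(z_t^\dagger)=0$, that $\Lambda_t,u_t,b_t,\nabla\phi_t^\perp$ change by $O(\epsilon^2)$ per step, and that

$$
z^\dagger_{t+1}=\Phi(z_t^\dagger)-\frac{\alpha_t\nabla\phi^\perp}{\|\nabla\phi^\perp\|^2}+O(\epsilon^4),\tag{2}
$$

$$
|u^HD^2T[h,\bar u]|=O(\epsilon)\|h\|\quad\text{for all }h,\text{ if }\Lambda\notin\mathbb R.\tag{3}
$$

## 3 Normality Excludes OGDA and the Complex Regime of EG

**Proposition 3.1.** *In the units of Section 2 and for sufficiently small $\epsilon$, conditions (N1)–(N4) cannot hold*

1. *for OGDA;*
2. *for EG at a point where $\Lambda\notin\mathbb R$ and $\|F\|=O(\epsilon)$, if the first three derivatives of $F$ are $O(1)$.*

The proof is in Appendix A.

The zero-sum structure also explains why alignment should not be expected. Since $J\,DF$ is symmetric, a simple eigenvalue $S$ with eigenvector $u$ has left eigenvector $u^\top J$. Hence $\nabla S$ is a multiple of $\nabla^3f[u,u,\cdot]$. The mean force produced by an oscillation is instead a multiple of $J\nabla^3f[u,\bar u,\cdot]$. These vectors coincide in minimization, but not in general.

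## 4 Self-Stabilization Mechanism Without Normality

Fix $K\ge1$. We consider a map $\Phi$ on $\mathbb R^d$, which may depend on $\epsilon$, and a reference trajectory $(z_t^\dagger)_{t\le\mathcal T}$. A sequence is *slow* if it is bounded by $K$ and changes by at most $K\epsilon^2$ per step.

### 4.1 Obliquely Projected Dynamics

**Assumption 4.1 (Regularity).** $D^2\Phi$ is $K$-Lipschitz within distance $1/K$ of each $z_t^\dagger$. There are slow real matrices $A_t$ and slow real symmetric bilinear maps $B_t$ within $K\epsilon^2$ of $D\Phi(z_t^\dagger)$ and $\frac12D^2\Phi(z_t^\dagger)$, respectively.

**Assumption 4.2 (Critical multipliers).** For $j$ in an index set $\mathcal J$ of size at most $K$, the matrix $A_t$ has a slow eigenvalue $\mu_j$ with $|\mu_j|=1$. It has slow right and left eigenvectors $u_j,\ell_j$ with $\ell_ju_k=\mathbf 1_{j=k}$. An involution $j\mapsto\bar j$ of $\mathcal J$ conjugates these data. Moreover:

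1. The numbers $\mu_j$ and $\mu_0:=1$ are pairwise at distance at least $1/K$.
2. For each $j,k,l\in\mathcal J$, either $|\mu_j\mu_k-\mu_l|\ge1/K$ for all $t$, or $|\ell_lB[u_j,u_k]|\le K\epsilon$ for all $t$.

For a single conjugate pair, it suffices that $\mu,\mu^2,\mu^3$ stay away from $1$. Define

$$
\Pi=I-\sum_{j}u_j\ell_j,\qquad \mathcal W=\Pi\,\mathbb R^d,\qquad q_j=\Pi B[u_j,\bar u_j],\qquad y_j(v)=2\bar\mu_j\ell_jB[u_j,v].
$$

The real vector $q_j$ is the mean force of mode $j$. The number $y_j(v)$ is the relative change of $\mu_j$ under a displacement $v$, to first order.

**Assumption 4.3 (Projected trajectory).** There are $\sigma_{j,t}=\sigma_{\bar j,t}\in[1/K,K]$, each with total variation at most $K$ in $t$, such that

$$
z^\dagger_{t+1}=\Phi(z_t^\dagger)+\epsilon^2\sum_{j\in\mathcal J}\sigma_{j,t}q_{j,t}+e_t,\qquad\|e_t\|\le K\epsilon^3.\tag{4}
$$

Thus the reference takes one step and returns to the boundary along the forces $q_j$. This is a non-symmetric, discrete analogue of the central flow. Under (N2), the Euclidean projection (2) has the form (4).

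### 4.2 Dissipativity as a Self-Stabilization Criterion

**Assumption 4.4 (Dissipativity).** There are slow symmetric matrices $G_t\succeq I/K$, slow weights $b_j=b_{\bar j}\ge1/K$, and $\nu\in[0,K\epsilon]$ with the following property. Write $\langle v,w\rangle_G=v^\top Gw$. For all $t$ and $w\in\mathcal W_t$,

$$
\mathcal D(w)^2:=(1+\nu)\|w\|_G^2-\|Aw\|_G^2\ge0,
$$

and

- **(D1)** $\|Aw-w\|\le K\mathcal D(w)$;
- **(D2)** $|\langle q_j,w\rangle_G+b_j\operatorname{Re}y_j(w)|\le K\mathcal D(w)$ for all $j\in\mathcal J$;
- **(D3)** $|\langle w,\Pi B[w,w]\rangle_G|\le K\|w\|^2\mathcal D(w)$.

Condition (D1) is the strengthened nonexpansiveness inequality (5) of Anonymous (2026), imposed on the non-critical directions in a norm of our choice. Condition (D2) says that the force opposes growth of $|\mu_j|$ in that norm, up to the available dissipation. Condition (D3) weakens (N3).

### 4.3 Projected Dynamics Remain Accurate for $\epsilon^{-2}$ Steps

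Let $v_t=z_t-z_t^\dagger$. The *predicted dynamics started at time $s$* is $v_t^\star=\sum_jx^\star_{j,t}u_{j,t}+w_t^\star$, with $w_t^\star\in\mathcal W_t$, $v_s^\star=v_s$, and

$$
\begin{aligned}
x^\star_{j,t+1}&=\mu_{j,t}\big(1+y_{j,t}(w_t^\star)\big)x^\star_{j,t},\\
w^\star_{t+1}&=\Pi_{t+1}\Big(A_tw_t^\star+\sum_j\big(|x^\star_{j,t}|^2-\epsilon^2\sigma_{j,t}\big)q_{j,t}+B_t[w_t^\star,w_t^\star]\Big).
\end{aligned}\tag{5}
$$

**Theorem 4.5.** *For all $K,H\ge1$ there are $c,C,\epsilon_0>0$, depending only on $K$ and $H$, such that the following holds for $\epsilon\le\epsilon_0$. Suppose that Assumptions 4.1–4.4 hold with $\mathcal T\le c\epsilon^{-2}$ and $\nu\mathcal T\le H$. Suppose that $\|v_0\|\le K\epsilon$ and $|\ell_{j,0}v_0|\ge\epsilon/K$ for all $j$.*

*(a) For all $t\le\mathcal T$ and $j\in\mathcal J$,*

$$
\|z_t-z_t^\dagger\|\le C\epsilon,\qquad|\ell_{j,t}v_t|\ge\epsilon/C.
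$$

*(b) For every starting time $s$ and all $s\le t\le\min\{s+H/\epsilon,\mathcal T\}$,*

$$
\|z_t-z_t^\dagger-v_t^\star\|\le C\epsilon^2,\qquad\big|\mu_j(z_t)-\mu_{j,t}\big(1+y_{j,t}(v_t^\star)\big)\big|\le C\epsilon^2,
$$

*where $\mu_j(z_t)$ is the eigenvalue of $D\Phi(z_t)$ nearest to $\mu_{j,t}$.*

*If $\mathcal T\le H/\epsilon$, the upper bounds in (a) and (b) hold for any $\|v_0\|\le K\epsilon$ and any $\sigma_{j,t}=\sigma_{\bar j,t}\in[0,K]$, without a bound on the variation.*

The proof is in Appendices B.1 and B.2. The prediction (5) omits the phase-dependent $\gamma$-term retained by Anonymous (2026), so part (b) also proves that this term is negligible.

The horizon improves even in the normal setting, which includes GD.

**Corollary 4.6.** *Assume (N1)–(N4). Suppose that, for some fixed $\kappa>0$, every eigenvalue $\lambda\neq\Lambda,\bar\Lambda$ of $DT(z_t^\dagger)$ satisfies*

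$$
|1-\lambda|^2\le1+\nu_0-\kappa|\lambda|^2.\tag{6}
$$

1. *If $\nu_0=O(\epsilon)$, then Theorem 4.5(b) holds for $O(\epsilon^{-1})$ steps and every $v_0=O(\epsilon)$.*
2. *If moreover $\nu_0=O(\epsilon^2)$, $\log\alpha_t$ has total variation $O(1)$, and $|u_0^Hv_0|=\Theta(\epsilon)$, then (a) and (b) hold for $\Theta(\epsilon^{-2})$ steps.*

Condition (6) is not implied by (N1)–(N4). It keeps the remaining eigenvalues away from the stability boundary, except near the origin.

**Proposition 4.7.** *In Theorem 4.5, the constant $c$ cannot be taken arbitrarily large, even for EG on a zero-sum game. Part (b) fails in general on windows much longer than $\epsilon^{-1}$.*

These two statements are proved in Appendices B.3 and B.4.

## 5 EG and OGDA Follow an Oblique Flow During EoS

### 5.1 When Do EG and OGDA Self-Stabilize?

We use the scaling that Berthier (2026) proposed for minimization. Let $f=f_0+\epsilon^2f_1$ with $f_0,f_1$ smooth, let $F_k=J\nabla f_k$, and fix $\eta$. Let $\Gamma$ be an embedded manifold of zeros of $F_0$. For OGDA, we identify $p\in\Gamma$ with the state $(p,p)$. We call $p\in\Gamma$ an *edge point* if:

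1. The eigenvalue $0$ of $DF_0(p)$ has algebraic multiplicity $\dim\Gamma$.
2. A simple eigenvalue $S\ne0$ has a multiplier $\mu$ in (1) with $|\mu|=1$ and $\mu^3\ne1$. If $S\notin\mathbb R$, then also $\mu\ne-1$.
3. All multipliers of eigenvalues other than $0,S,\bar S$ lie in the open unit disk.

Near an edge point, $\phi=(|\mu|^2-1)/2$ is smooth on $\Gamma$. Let $u$ be a unit eigenvector for $S$, and let $P$ be the spectral projector of $DF_0$ onto its kernel $T_p\Gamma$. Put

$$
g=-PF_1,\qquad Q=-PD^2F_0[u,\bar u],\qquad\alpha=d\phi[g],\qquad\beta=-d\phi[Q].
$$

Projecting $g$ along $Q$ onto the tangent space of the edge gives the flow

$$
\dot p=g+\frac\alpha\beta\,Q.\tag{7}
$$

**Theorem 5.1.** *Run EG or OGDA from a state within $K\epsilon$ of an edge point $p_0$, with $\epsilon$ sufficiently small.*

*(a) Let $\tau<\infty$, and let $p:[0,\tau]\to\Gamma$ solve (7) from $p_0$ through edge points with $\alpha,\beta>0$. Suppose that the spectral component for $\mu$ of the initial displacement has norm at least $\epsilon/K$. Then*

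$$
z_t=p(\eta\epsilon^2t)+O(\epsilon),\qquad|\mu(z_t)|=1+O(\epsilon),\qquad t\le\tau/(\eta\epsilon^2).
$$

*Assumptions 4.1–4.4 hold with $\nu=0$ along a trajectory $z_t^\dagger=p(\eta\epsilon^2t)+O(\epsilon^2)$, and Theorem 4.5(b) holds throughout this range.*

*(b) If $\alpha(p_0)>0\ge\beta(p_0)$, then for every fixed $R$, the state is farther than $R\epsilon$ from all edge points at some time $t=O(\epsilon^{-1})$.*

*The constants may depend on all the fixed data.*

The proof is in Appendix C. Unlike Theorem 4.5, this result does not require $\tau$ to be small.

### 5.2 The Spectrum Does Not Determine the Flow

Let the minimizing player control $(x_1,\theta)\in\mathbb R\times\mathbb R^m$, and let the maximizing player control $y_1\in\mathbb R$. Extending the toy example of Anonymous (2026), take $f_1=f_1(\theta)$ and

$$
f_0=\omega(\theta)\Big(x_1y_1\cosh\psi(\theta)+\tfrac12(x_1^2+y_1^2)\sinh\psi(\theta)\Big).\tag{8}
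$$

On $\Gamma=\{x_1=y_1=0,\ \omega>0\}$, the nonzero eigenvalues of $DF_0$ are $\pm\mathrm i\omega$, and $DF_0$ is normal exactly when $\psi=0$. The edge is $\omega=\omega_*$, where $\omega_*=1/\eta$ for EG and $\omega_*=1/(\sqrt3\eta)$ for OGDA. Appendix C.4 shows that $\beta$ has the sign of $\nabla\omega\cdot\nabla\psi$, and that (7) becomes

$$
\dot\theta=-\nabla f_1+\frac{\nabla\omega\cdot\nabla f_1}{\nabla\omega\cdot\nabla\psi}\,\nabla\psi.\tag{9}
$$

The restoring force therefore acts along the gradient of the non-normality parameter $\psi$.

For example, take $\omega=\omega_*+\theta_1$, $f_1=-\theta_1$ and $\psi=\theta_1+a\theta_2$. The orthogonally projected flow is stationary, whereas both methods follow $\dot\theta=(0,-a)$. The discrepancy is of order one after $\Theta(\epsilon^{-2})$ steps if $a\neq0$. Replacing $\psi$ by $-\psi$ leaves every eigenvalue of $DF_0$ on $\Gamma$ unchanged, but destroys self-stabilization by Theorem 5.1(b).

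## 6 Conclusion

We proved that self-stabilization does not need a normal Jacobian and that it persists for order $\epsilon^{-2}$ steps. The trajectory is obtained by projecting along the mean force of the oscillations. Near a manifold of equilibria, this yields an explicit flow for EG and OGDA, and the sign of $\beta$ decides whether the iterates remain at the edge.

**Limitation and Future Work** The $O(\epsilon^2)$ prediction must be restarted on each window. The long-time bounds assume that an oscillation of size $\Theta(\epsilon)$ is already present, so they do not describe entry into EoS. We also do not treat repeated critical multipliers, or resonances such as $\mu^3=1$ with a coupling of order one.

## A Proofs and Missing Details in Section 3

**OGDA.** At a state $(z,z')$, put $M=DF(z)$ and $M'=DF(z')$. Then

$$
A=D\Phi=\begin{pmatrix}I-2M&M'\\ I&0\end{pmatrix}.
$$

Comparing the lower right blocks of $AA^\top=A^\top A$ shows that $M'$ is orthogonal. Normality and (N4) give $\|A\|\le1+O(\epsilon)$. Applying this bound to vectors $(h,0)$ yields $M=I/2+O(\sqrt\epsilon)$.

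The second component of $T$ is $z'-z$, so $\|z-z'\|=O(\epsilon^2)$ by (N2). Since $\sup\|D^2F\|\le\sup\|D^2T\|=1$, we get $M'=I/2+O(\sqrt\epsilon)$. This contradicts orthogonality.

**EG.** Put $M=DF(z)$, so that $M^\top J=JM$. Since $F(z)=O(\epsilon)$, the chain rule gives, up to operator errors $O(\epsilon)$,

$$
DT=M-M^2,\qquad D^2T[h,k]=D^2F[(I-M)h,(I-M)k]-MD^2F[h,k].\tag{10}
$$

Thus $(DT-\Lambda)Mu=O(\epsilon)$ and $(DT^\top-\Lambda)Ju=O(\epsilon)$. By normality and spectral separation, there are bounded scalars $S,k_0$ with

$$
Mu=Su+O(\epsilon),\qquad Ju=k_0\bar u+O(\epsilon),\qquad\Lambda=S-S^2+O(\epsilon).
$$

It follows from (3) that $u^\top JD^2T[h,\bar u]=O(\epsilon)\|h\|$.

Let $\xi=\nabla^3f[u,\bar u,\cdot]$, which is a real vector. We have $u^\top JD^2F[h,\bar u]=\xi\cdot h$ and $u^\top JM=Su^\top J+O(\epsilon)$. Hence (10) gives, for real $h$,

$$
(1-\bar S)\,\xi\cdot(I-M)h-S\,\xi\cdot h=O(\epsilon)\|h\|.
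$$

Multiplying by $1-S$ and taking imaginary parts yields $(\operatorname{Im}\Lambda)\xi=O(\epsilon)$. Since $\Lambda$ is separated from $\bar\Lambda$, we obtain $\xi=O(\epsilon)$. Then (10) gives

$$
D^2T[u,\bar u]=(|1-S|^2I-M)J\xi+O(\epsilon)=O(\epsilon),
$$

which contradicts (N2). ∎

## B Proofs and Missing Details in Section 4

In Appendices B.1 and B.2, unmarked constants depend only on $K$ and $H$. Let $P_j=u_j\ell_j$, $P_0=\Pi$ and $\bar0=0$. For $j,k,l\in\mathcal J\cup\{0\}$, put

$$
B^{jkl}=P_lB[P_j\,\cdot\,,P_k\,\cdot\,],\qquad\chi_{jkl}=\mu_j\mu_k\bar\mu_l .
$$

We call the triples $(j,\bar j,0)$, $(j,0,j)$ and $(0,j,j)$ *resonant*. We call a triple *oscillatory* if $|\chi_{jkl}-1|\ge1/K$ for all $t$. By Assumption 4.2(1), every non-resonant triple containing $0$ is oscillatory. By Assumption 4.2(2), all remaining triples are *weak*, meaning that $B^{jkl}=O(\epsilon)$.

For $\|v_t\|\le1/K$, Taylor's formula and (4) give

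$$
v_{t+1}=A_tv_t+B_t[v_t,v_t]-\epsilon^2\sum_j\sigma_{j,t}q_{j,t}+O(\epsilon^3+\|v_t\|^3).\tag{11}
$$

### B.1 Proof of Theorem 4.5(a)

Put $V=v/\epsilon$, $X_j=\ell_jV$ and $W=\Pi V$. For $Z>0$, let

$$
h(Z,\sigma)=Z-\sigma-\sigma\log(Z/\sigma)\ge0 .
$$

For $\sigma\in[1/K,K]$, we have $Z+|\log Z|\le C(1+h(Z,\sigma))$. Define the energy

$$
E=1+\|W\|_G^2+\sum_{j\in\mathcal J}b_j\,h(|X_j|^2,\sigma_j).
$$

The initial conditions give $E_0\le C_0$ for a constant $C_0$.

Suppose that $E_s\le R$ for all $s\le t<\mathcal T$, where $R$ is chosen below. We write $O_R$ and $C_R$ for constants that also depend on $R$, and we take $\epsilon$ small in terms of $R$. At these times, $\|V\|$ and $1/|X_j|$ are $O_R(1)$. Since $\ell_j$ and $\Pi$ are slow, (11) gives

$$
\begin{aligned}
X_j^+&=\mu_jX_j+\epsilon\,\ell_jB[V,V]+O_R(\epsilon^2),\\
W^+&=AW+\epsilon\Big(\Pi B[V,V]-\sum_j\sigma_jq_j\Big)+O_R(\epsilon^2).
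\end{aligned}\tag{12}
$$

**One step of the energy.** Write $\mathcal D_s=\mathcal D(W_s)$ and $\Delta_s=\sum_j|\sigma_{j,s+1}-\sigma_{j,s}|$. Since $\partial_\sigma h=-\log(Z/\sigma)$ and $|X_j^+|=|X_j|+O_R(\epsilon)$, changing $\sigma$ costs at most $C\Delta_sE_s$. Changing $G$ and $b_j$ costs $O_R(\epsilon^2)$.

For the remaining change, use (12) and $\partial_Zh=1-\sigma/Z$. In the cross term of $\|W^+\|_G^2$, replace $AW$ by $W$ using (D1). We obtain

$$
E_{s+1}-E_s\le(\nu+C\Delta_s)E_s-\mathcal D_s^2+2\epsilon\mathcal N_s+O_R(\epsilon\mathcal D_s+\epsilon^2),\tag{13}
$$

where

$$
\mathcal N=-\sum_j\sigma_j\langle W,q_j\rangle_G+\operatorname{Re}\sum_{j,k,l}m^{jkl},
$$

$$
m^{jk0}=W^\top G\,B^{jk0}[V,V],\qquad m^{jkl}=b_l\Big(1-\frac{\sigma_l}{|X_l|^2}\Big)\overline{\mu_lX_l}\;\ell_lB^{jkl}[V,V]\quad(l\ne0).
$$

**Resonant and weak terms.** The resonant triples, together with the first sum in $\mathcal N$, contribute exactly

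$$
\sum_{j\in\mathcal J}\big(|X_j|^2-\sigma_j\big)\Big(\langle W,q_j\rangle_G+b_j\operatorname{Re}y_j(W)\Big)+\langle W,\Pi B[W,W]\rangle_G .
$$

This is $O_R(\mathcal D_s)$ by (D2) and (D3). The weak triples contribute $O_R(\epsilon)$.

**Oscillatory terms.** Fix an oscillatory triple and drop its indices. By (12) and (D1),

$$
X_j^+=\mu_jX_j+O_R(\epsilon),\qquad W^+=W+O_R(\epsilon+\mathcal D_s).
$$

Therefore $m_{s+1}=\chi_sm_s+O_R(\epsilon+\mathcal D_s+\Delta_s)$. Since $\chi_{s+1}-\chi_s=O(\epsilon^2)$, this can be rewritten as

$$
m_s=\frac{m_{s+1}}{\chi_{s+1}-1}-\frac{m_s}{\chi_s-1}+O_R(\epsilon+\mathcal D_s+\Delta_s).
$$

The first two terms telescope, with boundary values $O_R(1)$.

**Closing the induction.** Sum (13), using $\sum_s\Delta_s\le K^2$ and $C_R\epsilon\mathcal D_s-\mathcal D_s^2\le C_R^2\epsilon^2/4$. For every $n\le t+1$, we get

$$
E_n\le C_0+C_R(\epsilon+\epsilon^2\mathcal T)+\sum_{s<n}(\nu+C\Delta_s)E_s .
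$$

The discrete Gronwall inequality gives

$$
E_{t+1}\le\big(C_0+C_R(\epsilon+c)\big)e^{H+CK^2}.
$$

The exponent does not depend on $R$. Choose $R=(C_0+1)e^{H+CK^2}$, and then choose $c,\epsilon_0$ so that $C_R(\epsilon_0+c)\le1$. This closes the induction. The bound $E_t\le R$ implies both estimates in (a).

**The case $\mathcal T\le H/\epsilon$.** Replace $h(Z,\sigma)$ by $Z$. The factors $1-\sigma_l/|X_l|^2$ become $1$, so neither $1/|X_l|$ nor $\Delta_s$ appears. The only term that no longer cancels is $-\sum_j\sigma_j\langle W,q_j\rangle_G\le CE$. The same argument yields

$$
E_n\le C_0+C_R\epsilon+C\epsilon\sum_{s<n}E_s,
$$

and Gronwall's inequality again gives $v_t=O(\epsilon)$. ∎

### B.2 Proof of Theorem 4.5(b)

We first bound the cumulative effect of an oscillatory block.

**Lemma B.1.** *Freeze all coefficients at one time, and let $N=B^{jkl}$ be oscillatory. For $n\le H/\epsilon$, we have $\|A^n\|\le C$ and*

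$$
\Big\|\sum_{r=0}^nA^{n-r}N[A^ra,A^ra']\Big\|\le C\|a\|\|a'\|.
$$

*Proof.* The bound on $A^n$ follows from $|\mu_j|=1$, $\mathcal D^2\ge0$ and $\nu n\le KH$. For $w\in\mathcal W$, (D1) and telescoping give

$$
\sum_{r=0}^n\|(A-I)A^rw\|^2\le K^2\sum_{r=0}^n\mathcal D(A^rw)^2\le C\|w\|^2 .
$$

By the bound on powers, the last term on the left is at most $C$ times each earlier term. Hence $L=A\Pi+I-\Pi$ satisfies $\|(L-I)L^n\|\le C(1+n)^{-1/2}$, the usual rate for averaged operators. Splitting $n$ into $p$ nearly equal parts gives

$$
\|(L-I)^pL^n\|\le C(1+n)^{-p/2},\qquad 0\le p\le3.\tag{14}
$$

Since $A^rP_j=\mu_j^rL^rP_j$, the sum in the lemma equals $\mu_l^n\sum_r\chi^r\Psi(r)$, where $\Psi(r)=L^{n-r}N[L^ra,L^ra']$. The forward difference of $\Psi$ is

$$
\partial\Psi(r)=L^{n-r-1}\Big(N[(L-I)L^ra,L^{r+1}a']+N[L^ra,(L-I)L^ra']-(L-I)N[L^ra,L^ra']\Big).
$$

Consequently $\partial^3\Psi(r)$ is a sum of 27 terms, each containing three factors $L-I$. In each term, all three positions carry a power of $L$ of order at least $\min\{r,n-r-3\}$. By (14),

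$$
\|\partial^3\Psi(r)\|\le C\big(1+\min\{r,n-r-3\}\big)^{-3/2}\|a\|\|a'\|.
$$

This is summable over $0\le r\le n-3$, uniformly in $n$. Now apply the identity

$$
\sum_{r=0}^n\chi^r\Psi(r)=\frac{\chi^{n+1}\Psi(n)-\Psi(0)}{\chi-1}-\frac{\chi}{\chi-1}\sum_{r=0}^{n-1}\chi^r\,\partial\Psi(r)
$$

three times. All boundary terms are $O(\|a\|\|a'\|)$, which proves the claim for $n\ge3$. The case $n<3$ is immediate. ∎

**Trajectory estimate.** From part (a), we use only that $v_t=O(\epsilon)$ on the window. Let $B^{\rm res}$ be the sum of the resonant blocks. As long as $\|v_t-v_t^\star\|\le\epsilon$, equation (5) and slowness give

$$
v^\star_{t+1}=A_tv_t^\star+B_t^{\rm res}[v_t^\star,v_t^\star]-\epsilon^2\sum_j\sigma_{j,t}q_{j,t}+O(\epsilon^3).
$$

Slow quantities change by $O(\epsilon)$ on the window. Let $A=A_s$, and let $N$ be the sum of the oscillatory blocks at time $s$. Subtracting from (11), we find that $d_t=v_t-v_t^\star$ satisfies

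$$
d_{t+1}=Ad_t+N[v_t,v_t]+O(\epsilon\|d_t\|+\epsilon^3).\tag{15}
$$

Put $a_s=v_s$, and put $a_p=v_p-Av_{p-1}=O(\epsilon^2)$ for $p>s$. Then $v_r=\sum_{p=s}^rA^{r-p}a_p$ and $\sum_p\|a_p\|=O(\epsilon)$. Expand $N[v_r,v_r]$ bilinearly, and apply Lemma B.1 to each pair $(p,p')$, starting at time $\max\{p,p'\}$. This gives

$$
\Big\|\sum_{r=s}^tA^{t-r}N[v_r,v_r]\Big\|\le C\Big(\sum_p\|a_p\|\Big)^2=O(\epsilon^2).
$$

Unrolling (15) from $d_s=0$ yields $\|d_{t+1}\|\le C\epsilon^2+C\epsilon\sum_{r=s}^t\|d_r\|$. Gronwall's inequality gives $d_{t+1}=O(\epsilon^2)$, which also maintains the condition $\|d_{t+1}\|\le\epsilon$.

**Multiplier estimate.** Let $w$ be a unit vector in the complexification of $\mathcal W_t$, and let $r=\|(A_t-\mu_j)w\|$. Then $\mathcal D(w)^2\le C(\nu+r)$, so (D1) gives

$$
1/K\le|\mu_j-1|\le C\sqrt{\nu+r}+r .
$$

Thus $r\ge1/C$. Together with Assumption 4.2(1), this shows that $\mu_j$ is simple. It also shows that the resolvent of $A_t$ is $O(1)$ on a circle of fixed radius that encloses only $\mu_j$.

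Write $D\Phi(z_t)=A_t+\Xi$, where $\Xi=2B_t[v_t,\cdot\,]+O(\epsilon^2)$. The Riesz projector on this circle gives an eigenvector $\tilde u=u_j+O(\epsilon)$ of $D\Phi(z_t)$. Therefore

$$
\mu_j(z_t)-\mu_j=\frac{\ell_j\Xi\tilde u}{\ell_j\tilde u}=\mu_jy_j(v_t)+O(\epsilon^2).
$$

Replacing $v_t$ by $v_t^\star$ completes the proof. ∎

### B.3 Proof of Corollary 4.6

Take $A=I-DT$, $B=-\frac12D^2T$, $G=I$ and $\nu=\max\{\nu_0,0\}+\epsilon^2$. The critical data are $\mu=1-\Lambda$, $u$, $\ell=u^H/\|u\|^2$ and their conjugates. Take $b_j=b_t$. All these quantities are slow by the estimates quoted in Section 2.

Either $\mu=-1$, or $\mu$ is separated from $\bar\mu$. In both cases, Assumption 4.2(1) holds. In Assumption 4.2(2), we have $|\mu_j\mu_k-\mu_l|=|\mu-1|$, except for the triple with coefficient $\ell B[\bar u,\bar u]$ and its conjugate in the non-real case. These two triples are weak by (3).

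By (N2), $q_j=-b_t\nabla\phi^\perp+O(\epsilon)$. Hence (2) has the form (4) with

$$
\sigma_{j,t}=\frac{\alpha_t}{|\mathcal J|\,\epsilon^2\,b_t\|\nabla\phi^\perp\|^2}=O(1).
$$

In case 2, this sequence is bounded below and has bounded variation over $\epsilon^{-2}$ steps.

Finally, normality and (6) give

$$
\mathcal D(w)^2\ge\kappa\|Aw-w\|^2+\epsilon^2\|w\|^2,
$$

which proves (D1). Since $\operatorname{Re}y_j(w)=\nabla\phi\cdot w$, the left side of (D2) is $O(\epsilon)\|w\|$. By (N3), the left side of (D3) is $O(\epsilon)\|w\|^3$. Thus Theorem 4.5 applies. ∎

### B.4 Proof of Proposition 4.7

**Horizon.** Run EG on the example at the end of Section 5.2 with $a=0$. Its flow is stationary, so Appendix C.3 verifies Assumptions 4.1–4.4 for all times with one constant $K$.

Give the minimizing player another coordinate $\xi$, and add $-\epsilon\xi^3/3$ to $f$. Set $\xi_t^\dagger=0$ and $\nu=\epsilon^2$, and add $\xi^2$ to the squared norm. The new term in (D3) is $\eta\epsilon\xi^3$, so the assumptions still hold.

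Start from $\xi_0=\epsilon$. Since $\xi_{t+1}\ge\xi_t+\eta\epsilon\xi_t^2$, passing from $2^k\epsilon$ to $2^{k+1}\epsilon$ takes at most $1+2^{-k}/(\eta\epsilon^2)$ steps. For small $\epsilon$, we therefore have $\xi_t\ge1$ at some $t\le3/(\eta\epsilon^2)$. Hence (a) fails if $c,H\ge3/\eta$.

**Window.** On $\mathbb C\times\mathbb R$, let

$$
\Phi(x,\theta)=\big(\mathrm i\,e^{\theta+\mathrm i|x|^2}x,\ \theta+\epsilon^2-|x|^2\big).
$$

The assumptions hold with $z_t^\dagger=0$, $\ell_1(x,\theta)=x$, $q_j=(0,-\frac12)$, $\sigma_j=1$, $b_j=\frac12$, $G=I$ and $\nu=0$. Starting from $(\epsilon,0)$, we have $x_t=\epsilon\,\mathrm i^te^{\mathrm i\epsilon^2t}$ and $x_t^\star=\epsilon\,\mathrm i^t$. The prediction error is $\Theta(\epsilon^3t)$ for $t\le\epsilon^{-2}$. ∎

## C Proofs and Missing Details in Section 5

### C.1 Local Form of EG and OGDA

Write $\Phi=\Phi_0+\epsilon^2\Phi_1+O(\epsilon^4)$. On $\Gamma$, put $A=D\Phi_0$, $B=\frac12D^2\Phi_0$ and $M=DF_0$. Let $\mathcal J$ index the set $\{\mu,\bar\mu\}$.

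**Lemma C.1.** *At an edge point, $A$ has the semisimple eigenvalue $1$ with eigenspace $T_p\Gamma$, and the simple eigenvalues $\mu,\bar\mu$. All its other eigenvalues lie in the open unit disk. Let $\hat P$ be the spectral projector for $1$. The eigenvector $\hat u$ for $\mu$ can be normalized so that, nearby on $\Gamma$,*

$$
\hat P\Phi_1=\eta g,\qquad|\mathcal J|\,\hat PB[\hat u,\bar{\hat u}]=\eta Q.\tag{16}
$$

*Proof.* For EG, $A=I-\eta M+\eta^2M^2$. The spectral claims follow from (1) and the definition of an edge point, and $\hat P=P$. The chain rule and $PM=0$ give

$$
P\Phi_1=\eta g,\qquad PB[u,\bar u]=\tfrac\eta2|1-\eta S|^2Q .
$$

Here $\eta S\neq1$, because $\mu\ne1$.

For OGDA, the characteristic polynomial of $A$ is the product of the quadratics in (1). The eigenvalue $0$ of $M$ gives the roots $1$ and $0$. The second root for $S$ is $(\mu-1)/(2\mu-1)$. It lies in the open unit disk, because $|2\mu-1|^2-|\mu-1|^2=3-2\operatorname{Re}\mu>0$. Direct substitution gives $\hat P(a,a')=(Pa,Pa)$ and the eigenvector $\hat u=(\mu u,u)$. Hence

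$$
\hat P\Phi_1=\eta g,\qquad\hat PB[\hat u,\bar{\hat u}]=\tfrac\eta2(2|\mu|^2-1)Q .
$$

In both cases, the coefficient of $Q$ is positive near the edge, so rescaling the eigenvector proves (16). ∎

We next apply the standard normal form method for maps (see Kuznetsov, 2004).

**Lemma C.2.** *Near an edge point, there are coordinates $(\theta,x,s)$ in which*

$$
\begin{aligned}
\theta^+&=\theta+\eta\big(\epsilon^2g(\theta)+|x|^2Q(\theta)\big)+O(\varrho^4+\varsigma),\\
x^+&=\mu(\theta)x+O(|x|\varrho^2+\varrho^4+\varsigma),\\
s^+&=A_{\rm s}(\theta)s+O(\varrho^3+\varsigma).
\end{aligned}
$$

*Here $\theta$ is a chart of $\Gamma$, $x\in\mathbb C$ (or $x\in\mathbb R$ if $\mu=-1$), $\varrho=|x|+\epsilon$, $\varsigma=\|s\|(\|s\|+\varrho)$, and $\|A_{\rm s}\|\le\rho_0<1$. If the state is within $O(\epsilon)$ of $p\in\Gamma$, the spectral component for $\mu$ of its displacement from $p$ is $x\hat u+O(\epsilon^2)$.*

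*Proof.* Write each nearby state as $\theta+v$, with $\theta\in\Gamma$ and $v\in\ker\hat P(\theta)$. Let $x$ be the coefficient of $\hat u(\theta)$ in $v$. Let $s$ be the coordinates of the stable component of $v$ in a smooth frame. On a small chart, the frame can be chosen so that the stable block $A_{\rm s}$ of $A$ has norm at most $\rho_0<1$.

Since $A$ preserves $\ker\hat P$, the linear parts of the three equations are $I$, $\mu$ and $A_{\rm s}$. For the same reason, the leading term of $\theta^+-\theta$ is $\hat P(B[v,v]+\epsilon^2\Phi_1)$. All nonlinear terms containing $s$ are $O(\varsigma)$.

Give the monomial $m=x^j\bar x^k\epsilon^{2l}$ the weight $j+k+2l$, with $k=0$ in the real case. Suppose that we add $a(\theta)m$ to a coordinate with linear part $L$, where $m$ has weight at least two. The coefficient of $m$ in the equation for that coordinate then changes by $(\mu^j\bar\mu^k-L)a$. Every other change has higher weight or is $O(\varsigma)$. Thus $m$ can be removed on a small chart whenever $\mu^j\bar\mu^k-L$ is invertible at the edge point. We treat conjugate monomials together to keep $\theta$ and $s$ real.

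We have $|\mu|=1$ and $\mu,\mu^3\neq1$, and also $\mu^2\ne1$ in the non-real case. Hence we can remove all monomials of weight two, except $|x|^2$ and $\epsilon^2$ in the equation for $\theta$. Their coefficients are given by (16). We can then remove all monomials of weight three from the equation for $\theta$.

Every monomial of weight three is $O(|x|\varrho^2)$, so the stated equations follow. The coordinate changes are $O(\varrho^2)$, which gives the last claim. ∎

### C.2 Proof of Theorem 5.1

Work in one chart, and put $Z=|x|^2/\epsilon^2$ and $Y=\phi(\theta)/\epsilon$. Let $\rho=(1+\rho_0)/2$ and $r_t=\epsilon\rho^t+\epsilon^3$. Then $\sum_tr_t=O(\epsilon)$ over $O(\epsilon^{-2})$ steps.

As before, $O_R$ marks dependence on a bound $R$, and unmarked constants are independent of $R$. As long as $Z=O_R(1)$ and $\theta$ stays in the chart, Lemma C.2 gives $\|s_t\|\le\rho^t\|s_0\|+O_R(\epsilon^3)$ by induction. Therefore

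$$
\theta^+=\theta+\eta\epsilon^2(g+ZQ)+O_R(\epsilon r_t),\tag{17}
$$

$$
Y^+=Y+\eta\epsilon(\alpha-\beta Z)+O_R(r_t),\tag{18}
$$

$$
Z^+=Z\big(1+2\epsilon Y+O(\epsilon^2(1+Z))\big)+O_R(r_t),\tag{19}
$$

with all coefficients evaluated at $\theta$.

**Bounding the energy.** For (a), first suppose that the curve $p$ lies inside one chart, on which $\alpha$ and $\beta$ are bounded below. With $h$ as in Appendix B.1, let

$$
E=1+Y^2+\eta\beta\,h(Z,\alpha/\beta).
$$

Then $E_0=O(1)$. Suppose that $E\le R$ and that $\theta$ is in the chart up to time $t$. We have

$$
\partial_ZE=\eta(\beta-\alpha/Z),\qquad\partial_Z^2E=\eta\alpha/Z^2,\qquad Z+\|\partial_\theta E\|\le CE .
$$

Expand $E^+-E$ using (17)–(19). The terms of order $\epsilon$ are $2\eta\epsilon Y(\alpha-\beta Z)$ and its negative, so they cancel. The terms of order $\epsilon^2$ are bounded by $C\epsilon^2\big((1+Z)^2+Y^2+(1+Z)E\big)$. The remainder at step $k$ is $O_R(r_k)$. Hence, for $k\le t$,

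$$
E_{k+1}\le\big(1+C\epsilon^2(1+Z_k)\big)E_k+O_R(r_k).\tag{20}
$$

The growth rate in (20) depends on $Z$, but its sum is controlled by (18):

$$
\eta\epsilon^2\sum_{k\le t}\beta Z_k=\eta\epsilon^2\sum_{k\le t}\alpha-\epsilon(Y_{t+1}-Y_0)+O_R(\epsilon^2)\le C+O_R(\epsilon).
$$

For small $\epsilon$, it follows that $E_{t+1}\le(E_0+1)e^{C'}$, with $C'$ independent of $R$. We fix $R$ larger than this bound.

**Following the flow.** Put $\vartheta=\theta+\epsilon YQ/\beta$. By (17) and (18), the terms containing $Z$ cancel, and

$$
\vartheta^+=\vartheta+\eta\epsilon^2\Big(g+\frac\alpha\beta Q\Big)(\vartheta)+O_R(\epsilon^3+\epsilon r_t).
$$

This is Euler's scheme for (7) with total perturbation $O_R(\epsilon)$. Gronwall's inequality gives $\theta_{t+1}=p(\eta\epsilon^2(t+1))+O_R(\epsilon)$. In particular, $\theta_{t+1}$ stays in the chart, which closes the induction.

We have shown that the state is within $O(\epsilon)$ of the flow and that $|x|=\Theta(\epsilon)$. By the last claim of Lemma C.2, these are the initial hypotheses again, with a larger constant. A general curve splits into finitely many pieces, independent of $\epsilon$, each lying in one chart. Applying the argument to each piece proves the trajectory estimate in (a). The multiplier estimate follows because $\mu$ is simple. The remaining claims of (a) are proved in Appendix C.3.

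**The converse.** For (b), suppose that the state stays within $R\epsilon$ of the edge points for all $t\le R'/\epsilon$. While it is in the chart, we have $Z=O_R(1)$ and $|Y|\le C(1+R)$. By (17), $\theta_t=p_0+O_{R,R'}(\epsilon)$, so it does stay in the chart.

For small $\epsilon$, we then have $\alpha-\beta Z\ge\alpha(p_0)/2$. By (18), $Y$ increases by at least $\eta\alpha(p_0)R'/2-O_{R,R'}(\epsilon)$. This contradicts the bound on $Y$ once $R'$ is large in terms of $R$.

### C.3 Verification of Assumptions 4.1–4.4

Evaluate $A$, $B$ and the eigenvectors, normalized by (16), at $p_t=p(\eta\epsilon^2t)$. They can be chosen smoothly on $[0,\tau]$. Assumptions 4.1 and 4.2 then follow by compactness for any $z_t^\dagger=p_t+O(\epsilon^2)$.

**Projected trajectory.** Put $\sigma_j=\alpha/\beta$ and $\xi=\Phi_1+\sum_j\sigma_jq_j$. By (16), $\hat P\xi=\eta\dot p$. Let $\zeta\in\ker\hat P$ solve $(I-A)\zeta=(I-\hat P)\xi$, and set $z_t^\dagger=p_t+\epsilon^2\zeta_t$. Then

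$$
\Phi(z_t^\dagger)+\epsilon^2\sum_j\sigma_jq_j=p_t+\epsilon^2(\zeta_t+\eta\dot p)+O(\epsilon^4)=z^\dagger_{t+1}+O(\epsilon^4).
$$

Since $\alpha/\beta$ is smooth and positive on $[0,\tau]$, Assumption 4.3 holds.

**Dissipativity.** Split $w\in\mathcal W$ as $w'+w''$, with $w'$ tangent to $\Gamma$ and $w''$ stable. Define

$$
\|w\|_G^2=\frac{d\phi[w']^2}{\beta}+\Big\|w'+\frac{d\phi[w']}{\beta}Q\Big\|^2+\sum_{n\ge0}\|A^nw''\|^2 .
$$

This form is smooth along the curve, and it is positive definite because $\beta>0$. Extend it to all $v$ by $\|\Pi v\|_G^2+\sum_j|\ell_jv|^2$. With $\nu=0$, we have $\mathcal D(w)=\|w''\|$, which gives (D1).

For tangent $w$, we have $\langle Q,w\rangle_G=-d\phi[w]$ and $\operatorname{Re}y_j(w)=d\phi[w]$. Take $b_j=\eta/|\mathcal J|$. By (16), the linear form in (D2) then vanishes when $w''=0$. This proves (D2).

Finally, differentiate $\Phi_0(\gamma)=\gamma$ twice along a curve $\gamma$ in $\Gamma$. This gives $2B[\gamma',\gamma']=(I-A)\gamma''$, so $\hat PB[w',w']=0$. The cubic form in (D3) therefore also vanishes when $w''=0$, which proves (D3).

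Appendix B.2 uses only these assumptions and the bound $v_t=O(\epsilon)$, which Appendix C.2 established. Hence Theorem 4.5(b) holds on the whole range, and the proof of Theorem 5.1 is complete. ∎

### C.4 Details of the Example

Put $c_1=\omega\cosh\psi$ and $c_2=\omega\sinh\psi$. On $\Gamma$, the only nonzero block of $DF_0$ acts on $(x_1,y_1)$ and equals

$$
\begin{pmatrix}c_2&c_1\\-c_1&-c_2\end{pmatrix}.
$$

It has the eigenvalue $\mathrm i\omega$ with eigenvector $u=(c_1,\mathrm i\omega-c_2)$. Since $P$ extracts the $\theta$-component,

$$
PD^2F_0[u,\bar u]=2c_1(c_1\nabla c_2-c_2\nabla c_1)=2c_1\omega^2\nabla\psi .
$$

Thus $Q$ is a negative multiple of $\nabla\psi$, and $g=-\nabla f_1$.

For EG, $|\mu|^2=1-(\eta\omega)^2+(\eta\omega)^4$, and $\mu=-\mathrm i$ at $\omega_*$. For OGDA near $\omega_*$,

$$
\mu=\tfrac12-\mathrm i\Big(\eta\omega+\sqrt{\eta^2\omega^2-\tfrac14}\Big),
$$

and $\mu=e^{-\mathrm i\pi/3}$ at $\omega_*$. In both cases, the points with $\omega=\omega_*$ are edge points, and $d\phi$ is a positive multiple of $d\omega$ there. This gives the sign of $\beta$, and substitution into (7) gives (9).
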